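\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\OO}{\mathbb O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\bf Predictor spaces for nonlinear global Fr\'echet regression:\\[3pt] a classification via entire isotropic kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Global regression on a random object requires a reproducing kernel on the predictor space. When the metric is the only structure at hand, the natural kernels are isotropic, that is, of the form $\phi(d)$. We determine all geodesic metric spaces that carry such a kernel with a nonconstant even entire profile $\phi$. This class includes the Gaussian, von Mises--Fisher, polynomial and band-limited profiles. Up to scale, the spaces are exactly the geodesic subspaces of four models: Hilbert space, the Hilbert sphere, quaternionic projective Hilbert space, and the Cayley plane. No completeness, local compactness, smoothness or symmetry is assumed, and each space on the list has a universal kernel of the same kind. Continuous isotropic kernels of finite rank give the intrinsic versions of linear and polynomial global Fr\'echet regression. For them we obtain the same list in finite dimension, without assuming analyticity. In particular, a complete Riemannian manifold has a kernel of either kind if and only if it is Euclidean or a compact rank one symmetric space. The proof continues geodesics to complex time, derives an exact law of cosines, and builds a Jordan algebra from it.
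\end{abstract}

\section{Introduction}

Distributions, covariance matrices, shapes and trees now occur in regression both as responses and as predictors. Such random objects take values in metric spaces, and a method meant for all of them should use little more than distances. For a response $Y$ in a metric space $(\Omega_Y,d_Y)$ and a predictor $X\in\R^p$ with mean $\mu$ and covariance $\Sigma$, the global Fr\'echet regression of Petersen and M\"uller \cite{PM} is
\begin{equation}\label{eq:PM}
\operatorname*{argmin}_{y\in\Omega_Y}E\big[\{1+(x-\mu)^\top\Sigma^{-1}(X-\mu)\}\,d_Y^2(Y,y)\big].
\end{equation}
Bhattacharjee, Li and Xue \cite{BLX} extended \eqref{eq:PM} to predictors in a metric space $(\Omega_X,d_X)$ through the weak conditional Fr\'echet mean. The predictor enters their construction through a positive definite kernel. Kernels of finite rank give linear and polynomial models, and universal kernels recover the conditional Fr\'echet mean. The existence of the kernel is their first assumption, and in practice they use a Gaussian function of the distance.

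This leaves a basic question. On which predictor spaces can the kernel be built from the metric alone? The Gaussian is often not positive definite, but one may hope that another profile would serve in its place, as $\exp(\cos d)$ does on the sphere.

The classical theory fixes the space and finds the profiles. This was done by Schoenberg for Euclidean spaces and spheres \cite{S38,S42}, and by Gangolli for other two-point homogeneous spaces \cite{Gan}. More recent work fixes the profile. The Gaussian is positive definite for all bandwidths only on subsets of Hilbert space \cite{Jay,FLH}. For a single bandwidth, a question raised in \cite{FH}, it fails on closed manifolds that are not simply connected \cite{SLi}, on compact symmetric spaces, and on many noncompact ones \cite{DC}. Rougher profiles are studied in \cite{Ven,ZLi}.

In this work, both the space and the profile are unknown. We assume only that the space is geodesic and that the profile is an everywhere convergent power series in $d^2$. Theorem \ref{thm:main} shows that the freedom to choose the profile adds the spheres and the projective spaces to Hilbert space, and adds nothing else. A projective space over $\R$, $\C$, $\HH$ or $\OO$ thus emerges from positivity alone, although no tangent spaces or isometries are given. Theorem \ref{thm:rank} treats all continuous isotropic kernels of finite rank, and so identifies the geodesic spaces on which \eqref{eq:PM} has an isotropic counterpart.

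The closest earlier results are in differential geometry. The feature map of an isotropic kernel sends all geodesics to congruent curves. For smooth submanifolds of a finite-dimensional space, such maps are the helical immersions of \cite{Bes,Sa82}. Szab\'o \cite{Sz} used them to prove that compact simply connected harmonic manifolds are symmetric, and submanifolds with planar geodesics were classified in \cite{Lit,Sa77}. For closed manifolds, Theorem \ref{thm:rank} overlaps with that theory, and we claim no priority for this case. Like Szab\'o, we first show that a cosine of the distance is a trigonometric polynomial along geodesics. We do so without harmonicity, finite rank or a smooth structure. The algebra that we then construct is an axial algebra of Jordan type in the sense of \cite{HRS}. The passage from families of idempotents to derivations, and from there to the Jordan identity, follows ideas in \cite{Des,Osb}, and we prove it directly.

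Section 2 introduces the kernels and the model spaces. Section 3 states the classification and applies it to common random objects. Section 4 gives a consequence for estimation. Section 5 contains the structural results behind the classification, and Section 6 discusses its scope. All proofs are in the Appendix.

\section{Isotropic kernels for random objects}

\subsection{Predictor spaces and kernels}

A \emph{geodesic} is a distance-preserving map $c:[0,L]\to\Omega_X$ with $L>0$. Our only assumption on the predictor space is the following.

\begin{assumption}\label{ass}
$\Omega_X$ has at least two points, and any two distinct points are joined by a geodesic.
\end{assumption}

Let $\kappa_X$ be a kernel with RKHS $\mathcal M_X$, mean element $\mu_X$ and covariance operator $\Sigma_{XX}$. Under the moment and range conditions of \cite{BLX}, the weak conditional Fr\'echet mean at $x$ minimizes
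\begin{equation}\label{eq:weak}
E\,d_Y^2(Y,y)+\big\langle\kappa_X(\cdot,x)-\mu_X,\ \Sigma_{XX}^\dagger E[\{\kappa_X(\cdot,X)-\mu_X\}d_Y^2(Y,y)]\big\rangle_{\mathcal M_X}
\end{equation}
over $y$. Only centered features occur in \eqref{eq:weak}. It is therefore enough that $\kappa_X$ be conditionally positive definite, and we allow this generality.

\begin{definition}
Let $\phi:[0,\infty)\to\R$ be continuous. The isotropic kernel $\phi(d_X)$ is \emph{admissible} if it is not constant and
\[
\sum_{i,j}a_ia_j\,\phi(d_X(x_i,x_j))\ge0\qquad\text{whenever }\sum_ia_i=0 .
\]
It is \emph{entire} if $\phi$ extends to an even entire function, still denoted by $\phi$. It has \emph{finite rank} if the functions $\phi(d_X(x,\cdot))$, $x\in\Omega_X$, span a finite-dimensional space.
\end{definition}

Every nonconstant positive definite isotropic kernel is admissible. Entire profiles include polynomials in $t^2$, the Gaussian $e^{-\gamma t^2}$, the von Mises--Fisher profile $e^{\gamma\cos t}$, and $\int\cos(\omega t)\,\nu(d\omega)$ for any finite measure $\nu$ with all exponential moments. A positive definite kernel is \emph{universal} if the restriction of its RKHS to each compact set $K$ is dense in $C(K)$.

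\subsection{The model spaces}

\begin{definition}\label{def:model}
The \emph{model spaces} are the following. The Hilbert spaces may have any dimension.
\begin{enumerate}
\item A real Hilbert space.
\item The unit sphere of a real Hilbert space, with the angular distance.
\item The space of lines in a quaternionic Hilbert space, with $d\in[0,\pi/2]$ given by $\cos d=|\ip\xi\eta|$ for unit vectors $\xi,\eta$ on the two lines.
\item The Cayley plane $\OO P^2$. Its points are the idempotents of trace one in the Jordan algebra $H_3(\OO)$ of Hermitian octonionic matrices, and $d\in[0,\pi/2]$ is given by $\cos^2d(x,y)=\tr(x\circ y)$.
\end{enumerate}
\end{definition}

Real and complex projective spaces are isometric subspaces of the third model. Each model has a \emph{linear kernel}: $-d^2/2$ in the first, $\cos d$ in the second, and $\cos^2d$ in the last two. Up to centering, it is the inner product of a continuous injection $\rho$ into a real Hilbert space. In the last two models, $\rho(x)$ is the rank one projection associated with $x$.

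\section{Classification of the predictor spaces}

\subsection{Entire kernels}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega_X$ has an admissible entire isotropic kernel.
\item[(ii)] After multiplying the metric by a constant, $\Omega_X$ is isometric to a subset of a model space.
\item[(iii)] $\Omega_X$ has a positive definite, universal, entire isotropic kernel.
\end{enumerate}
Moreover, let $\phi$ be a profile as in (i). If $\phi$ has no nonzero real period, then $\Omega_X$ is isometric to a convex subset of a Hilbert space. If its least positive period is $\pi$, then $\Omega_X$ is an interval or a circle, or it is isometric to a subset of a Hilbert sphere of radius $1/2$ or $1$, or of the third or fourth model space.
\end{theorem}

Thus the existence of any one entire isotropic kernel already gives a linear kernel, and with it a universal one. The Gaussian is one instance of the aperiodic case. On a geodesic space that is not Hilbertian, every admissible entire profile is periodic, and its period is tied to the curvature.

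\begin{corollary}\label{cor:man}
A complete connected Riemannian manifold of positive dimension has an admissible entire isotropic kernel if and only if it is a Euclidean space or a compact rank one symmetric space, circles included. If such a kernel is admissible merely on an open subset of a Riemannian manifold, then near each point of that subset the metric is flat, or locally symmetric of positive curvature.
\end{corollary}

\subsection{Relation with global linear Fr\'echet regression}

An admissible kernel of finite rank has a centered feature map $\Psi:\Omega_X\to\R^N$. In this case \eqref{eq:weak} is the objective in \eqref{eq:PM} with predictor $\Psi(X)$. The kernel $-d^2/2$ on $\R^p$ gives \eqref{eq:PM} itself. The next theorem requires no regularity of the profile beyond continuity.

\begin{theorem}\label{thm:rank}
Under Assumption \ref{ass}, $\Omega_X$ has an admissible isotropic kernel of finite rank if and only if, after rescaling, it is isometric to a subset of a finite-dimensional model space. Every such kernel is entire, in the sense that its profile agrees with an even entire function on the set of distances.
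\end{theorem}

\subsection{Examples}

\begin{example}
The following predictors lie in model spaces: univariate distributions with the Wasserstein metric; matrices with the Frobenius or log-Euclidean metric; directions; densities with the Fisher--Rao metric; axes and rotations of $\R^3$, which form real projective spaces; and planar Kendall shapes, which form complex projective spaces.
\end{example}

\begin{example}
The following spaces have no admissible isotropic kernel that is entire or of finite rank.
\begin{itemize}
\item Positive definite matrices of size at least two with the affine-invariant metric, hyperbolic spaces and tori of dimension at least two, and Grassmannians of rank at least two. These are excluded by Corollary \ref{cor:man}.
\item The Wasserstein space $W_2(\R^p)$, $p\ge2$. The uniform laws on $\{\pm\epsilon e_1\}$ and $\{\pm\epsilon e_2\}$ are joined by two geodesics for every $\epsilon>0$, whereas short geodesics in a model space are unique.
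\item Positive definite matrices of size at least two with the Bures--Wasserstein metric. This space is unbounded, which leaves only the Hilbert model, but it is not flat \cite{Tak}.
\item Spaces with branching geodesics, such as the phylogenetic tree spaces of \cite{BHV}.
\end{itemize}
\end{example}

\section{Estimation}

Let $X_1,\dots,X_n$ be independent with law $P_X$. The estimator of \cite{BLX} uses a regularized inverse of $G_X=QK_XQ$, where $K_X$ is the Gram matrix and $Q=I_n-n^{-1}1_n1_n^\top$. The matrix $n^{-1}G_X$ represents the sample covariance operator. Outside the list of Theorem \ref{thm:main}, it keeps a negative eigenvalue of constant size.

\begin{corollary}\label{cor:gram}
Suppose that $\Omega_X$ is separable, satisfies Assumption \ref{ass}, and fails (ii). Let $P_X$ have full support. For each nonconstant even entire profile there is $c>0$ such that, almost surely, the smallest eigenvalue of $n^{-1}G_X$ is at most $-c$ for all large $n$.
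\end{corollary}

In particular, $G_X+\epsilon_nI_n$ is eventually indefinite or negative definite for every sequence $\epsilon_n=o(n)$.

\section{Structural results}

In this section and the Appendix we write $(\Omega,d)$ for $(\Omega_X,d_X)$. In the three propositions below, Assumption \ref{ass} holds and $\phi(d)$ is admissible and entire. If $\phi$ has a nonzero real period, we rescale so that its least positive period is $\pi$ and call this the \emph{periodic case}.

\subsection{A law of cosines}

\begin{proposition}\label{prop:cos}
For each $o\in\Omega$ there is a positive semidefinite kernel $\alpha$ on the set of geodesics starting at $o$, with $\alpha(b,b)=1$, such that the following holds. In the aperiodic case,
\begin{equation}\label{eq:flat}
d^2(b(s),c(t))=s^2+t^2-2\alpha(b,c)\,st .
\end{equation}
In the periodic case there are real numbers $q(b,c)$ with
\begin{equation}\label{eq:law}
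\cos^2d(b(s),c(t))=\cos^2s\cos^2t+2\alpha(b,c)\cos s\sin s\cos t\sin t+q(b,c)\sin^2s\sin^2t .
\end{equation}
\end{proposition}

The profile has disappeared from both formulas, apart from its period.

\subsection{The algebra of the linear kernel}

In the periodic case put $\hat x=\cos^2d(x,\cdot)$, and let $V$ be the linear span of these functions. The rule $(\hat x,\hat y)=\cos^2d(x,y)$ defines a symmetric bilinear form on $V$. It is well defined and nondegenerate, because $(f,\hat y)=f(y)$. At this stage it is not known to be positive.

\begin{proposition}\label{prop:jordan}
In the periodic case $V$ has a commutative product with multiplication operators $L_f$ that are symmetric for $(\cdot,\cdot)$ and satisfy the Jordan identity $L_fL_{f^2}=L_{f^2}L_f$. Each $\hat x$ is an idempotent, and
\begin{equation}\label{eq:U}
(2L_{\hat x}^2-L_{\hat x})f=(\hat x,f)\,\hat x\qquad(f\in V).
\end{equation}
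\end{proposition}

\begin{proposition}\label{prop:map}
In the periodic case there is a map $\iota$ from $\Omega$ into a Hilbert sphere of radius $1/2$, or into the third or fourth model space, that preserves $\cos^2d$. If some distance in $\Omega$ exceeds $\pi/2$, the target can be taken to be a real projective Hilbert space.
\end{proposition}

\section{Discussion}

We have identified the geodesic predictor spaces on which global Fr\'echet regression can be run with an entire or finite rank function of the distance. They are the subspaces of the spaces treated by Schoenberg and Gangolli and of their infinite-dimensional versions.

None of the three hypotheses in Theorem \ref{thm:main} can simply be dropped. ``Entire'' cannot be weakened to ``real analytic'', since $1/\cosh d$ is positive definite on the hyperbolic plane \cite{DC}. Evenness is needed, since $e^{-d}$ is positive definite on trees. Geodesics are needed, since a narrow Gaussian is positive definite on any finite metric space.

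On the excluded spaces one must therefore use a profile that is not even and entire, change the metric, or give up isotropy. The sliced Wasserstein kernel in \cite{BLX} takes the second route, and the universal kernels of \cite{CS,Tan} take the third. We do not classify profiles that are analytic only in a strip. It is natural to ask what they add to the list besides hyperbolic spaces.

\appendix
\section{Proofs}

\subsection{Geodesics in complex time}

By Schoenberg's theorem \cite[Ch.~3]{BCR}, $\exp\{\phi(d)-\phi(0)\}$ is positive definite. The new profile is even, entire and nonconstant, and has the same real periods. So we may assume that $\phi(0)=1$ and $\phi(d(x,y))=\ip{\Phi x}{\Phi y}$ for a map $\Phi$ into a real Hilbert space $\mathcal H$. We extend $\ip\cdot\cdot$ \emph{bilinearly} to the complexification $\mathcal H_\C$, and $\|\cdot\|$ denotes the Hermitian norm.

\begin{lemma}\label{lem:curve}
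For each geodesic $c$, the curve $\Phi\circ c$ extends to an entire map $\Gamma_c:\C\to\mathcal H_\C$ with
\[
\ip{\Gamma_c(z)}{\Gamma_c(w)}=\phi(z-w),\qquad\|\Gamma_c(z)\|^2=\phi(2i\im z).
\]
Also $\sigma^2:=-\phi''(0)>0$, the function $y\mapsto\phi(iy)$ increases strictly to $\infty$ on $[0,\infty)$, and all periods of $\phi$ are real.
\end{lemma}

\begin{proof}
The curve $\gamma=\Phi\circ c$ has the smooth Gram kernel $\phi(s-t)$. Hence it is smooth, and $\|\gamma^{(j)}(t)\|^2=(-1)^j\phi^{(2j)}(0)=:m_j$ for all $t$. We have $\sqrt{m_j}/j!\le2^j\{m_j/(2j)!\}^{1/2}$, and $\phi$ is entire. So the Taylor series of $\gamma$ converges on $\C$ and represents $\gamma$. The two identities follow by analytic continuation and from $\overline{\Gamma_c(z)}=\Gamma_c(\bar z)$.

If $m_1=0$, then $\gamma$ and $\phi$ are constant. Thus $m_1=\sigma^2>0$, and $\phi(iy)=\sum_jm_jy^{2j}/(2j)!$ increases strictly to $\infty$. If $\tau$ is a period, so are $\bar\tau$ and $\tau-\bar\tau$. Then $\phi(2i\im\tau)=1$, which forces $\im\tau=0$.
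\end{proof}

Put $\chi(z)=z^2$ in the aperiodic case and $\chi(z)=\sin^2z$ in the periodic case. Then $\chi(\pm z+\tau)=\chi(z)$ for every period $\tau$ of $\phi$, including $\tau=0$. Also $\phi=F\circ\chi$ for an entire function $F$. As $y$ increases from $0$ to $\infty$, $\chi(iy)$ decreases from $0$ to $-\infty$. Therefore
\begin{equation}\label{eq:F}
F\text{ is strictly decreasing on }(-\infty,0],\qquad F(a)\to\infty\text{ as }a\to-\infty .
\end{equation}
For geodesics $b,c$ with the same starting point, define
\[
\alpha(b,c)=\sigma^{-2}\ip{\Gamma_b'(0)}{\Gamma_c'(0)} .
\]
This kernel is positive semidefinite and $\alpha(b,b)=1$.

\begin{lemma}[First variation]\label{lem:var}
If $b$ and $c$ start at the same point, then
\begin{equation}\label{eq:var}
\ip{\Gamma_b'(0)}{\Gamma_c(z)}=-\alpha(b,c)\,\phi'(z)\qquad(z\in\C).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: convexity at small scales.} Write $\phi(r)=F_0(r^2)$. Since $F_0'(0)=-\sigma^2/2$, $F_0$ is invertible near $0$. Fix a point $y$ and a geodesic $a$, and put $r(t)=d(y,a(t))$ and $u(t)=\ip{\Phi y}{\Gamma_a(t)}$. We have $\|\Phi y-\Gamma_a(t)\|=O(r)$, $\ip{\Gamma_a}{\Gamma_a'}=0$ and $\ip{\Gamma_a}{\Gamma_a''}=-\sigma^2$. Hence $u'=O(r)$ and $u''=-\sigma^2+O(r)$, with constants depending only on $\phi$. It follows that $r^2=F_0^{-1}(u)$ has second derivative $2+O(r)$. So there is $r_0>0$, depending only on $\phi$, such that $\phi'<0$ on $(0,r_0)$, and $r^2$ is smooth with $(r^2)''\ge1$ wherever $r<r_0$.

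\emph{Step 2: stability of short geodesics.} Let $x=b(0)=c(0)$ and $y=c(\ell)$, where $0<\ell<r_0/10$. For small $s>0$ let $c_s$ be a geodesic from $b(s)$ to $y$, of length $\ell_s$. Fix $0<t<\ell$. Let $\delta_s=d(c(t),c_s(t))$, and let $m_s$ be a midpoint of these two points on a geodesic between them. By Step 1, as $s\to0$,
\[
d^2(x,m_s)\le t^2-\delta_s^2/8+o(1),\qquad d^2(y,m_s)\le(\ell-t)^2-\delta_s^2/8+o(1).
\]
Since $d(x,m_s)+d(y,m_s)\ge\ell$, we get $\delta_s\to0$. Thus $\Gamma_{c_s}(t)\to\Gamma_c(t)$ for $0\le t<\ell$. All these curves have second derivatives of the same constant norm, so $\Gamma_{c_s}'(0)\to\Gamma_c'(0)$.

\emph{Step 3.} Put $\lambda(s')=d(b(s'),y)$, and fix a small $s>0$. For $0<\epsilon<\ell_s$,
\[
\lambda(s')\le d(b(s'),c_s(\epsilon))+\ell_s-\epsilon,
\]
with equality at the interior point $s'=s$. Both sides are differentiable there, so
\[
\lambda'(s)=\frac{\ip{\Gamma_b'(s)}{\Gamma_{c_s}(\epsilon)}}{\phi'(\epsilon)}\ \longrightarrow\ -\sigma^{-2}\ip{\Gamma_b'(s)}{\Gamma_{c_s}'(0)}\qquad(\epsilon\to0).
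\]
Here we used that $\Gamma_{c_s}(0)=\Gamma_b(s)$ is orthogonal to $\Gamma_b'(s)$. On the other hand, $\ip{\Gamma_b'(s)}{\Phi y}=\phi'(\ell_s)\lambda'(s)$. Letting $s\to0$ and using Step 2 gives \eqref{eq:var} at $z=\ell$. This holds for all small $\ell$, and both sides are entire.
\end{proof}

The next lemma is the central step. The kernel and the squared norm of its gradient are both entire along geodesics, and together they determine the distance up to the symmetries of $\phi$.

\begin{lemma}\label{lem:entire}
For each $x\in\Omega$ and each geodesic $c$, the function $t\mapsto\chi(d(x,c(t)))$ extends to an entire function $g$. In the periodic case $g$ has period $\pi$.
\end{lemma}

\begin{proof}
Let $r(t)=d(x,c(t))$ on $[0,L]$. We may assume that $r$ is not constant. Let $P$ be the orthogonal projection onto the closed span of the vectors $\Gamma_b'(0)$, where $b$ ranges over the geodesics starting at $x$. For such a geodesic $b$, Lemma \ref{lem:var} gives $P\Gamma_b(z)=-\sigma^{-2}\phi'(z)\Gamma_b'(0)$. Hence $\sigma^2\|P\Phi y\|^2=\phi'(d(x,y))^2$ for every $y\in\Omega$. The functions
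\[
u(z)=\ip{\Phi x}{\Gamma_c(z)},\qquad v(z)=\sigma^2\ip{P\Gamma_c(z)}{P\Gamma_c(z)}
\]
are entire, and on $[0,L]$ they satisfy $u=\phi(r)$ and $v=\phi'(r)^2$. Since $r$ covers an interval, $u'v\not\equiv0$. Let $Z$ be the discrete zero set of $u'v$.

Call a holomorphic germ $\varrho$ at a point of $\C\setminus Z$ a \emph{solution} if
\[
(\varrho')^2=(u')^2/v\qquad\text{and}\qquad\phi(\varrho)=u .
\]
By the inverse function theorem, $r$ defines a solution at each point of $(0,L)\setminus Z$. A solution can be continued along every path in $\C\setminus Z$ by integrating $u'/\sqrt v$, and it remains a solution. Two solutions at the same point satisfy $\varrho_2=\pm\varrho_1+\tau$ for a constant $\tau$. Since $\phi(\varrho_2)=\phi(\varrho_1)$, $\phi$ is even and $\varrho_1$ is not constant, $\tau$ is a period of $\phi$ or zero. Therefore $g=\chi(\varrho)$ is a single-valued holomorphic function on the connected set $\C\setminus Z$. It equals $\chi(r)$ on $(0,L)\setminus Z$, and $F(g)=u$.

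In the periodic case $\|\Gamma_c(t+\pi)-\Gamma_c(t)\|^2=2-2\phi(\pi)=0$ for real $t$. So $u$ and $v$ have period $\pi$, translates of solutions by $\pi$ are solutions, and $g$ has period $\pi$.

Near a point $z_0\in Z$ the function $F(g)=u$ is bounded. By \eqref{eq:F}, $g$ omits a ray $(-\infty,-A]$ there. Thus $h=(g+A)^{1/2}$ has positive real part on a punctured disc. The bounded function $(h-1)/(h+1)$ extends to $z_0$, with modulus less than one by the maximum principle. So $g$ extends to $z_0$, and by continuity $g=\chi(r)$ on all of $[0,L]$.
\end{proof}

The following estimate is a variant of P\'olya's argument on the growth of composite entire functions \cite{Pol}. Let $\mathcal E$ be the span of $1,z,z^2$ in the aperiodic case, and of $e^{2ijz}$, $|j|\le2$, in the periodic case.

\begin{lemma}\label{lem:growth}
Let $g$ be entire and real on $\R$, and of period $\pi$ in the periodic case. If $|F(g(z))|\le\phi(2i\im z)$ for all $z$, then $g\in\mathcal E$.
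\end{lemma}

\begin{proof}
Fix $y>1$. By \eqref{eq:F}, $g$ omits the ray $(-\infty,\chi(2iy))$ on the strip $|\im z|\le y$. So $h=\{g-\chi(2iy)+1\}^{1/2}$ is holomorphic with positive real part on this strip, and it is real on $\R$. The constants below do not depend on $y$.

In the aperiodic case $h(0)=O(y)$. Carath\'eodory's inequality gives $|h|\le3h(0)$ on $|z|\le y/2$. Hence $g=O(y^2)$ there, and $g$ is a polynomial of degree at most two.

In the periodic case write $h=\sum_jh_je^{2ijz}$, so that $h_{-j}=\bar h_j$ and $h_0=O(e^{2y})$. On the line $\im z=y$, the positive function $\operatorname{Re}h$ has Fourier coefficients $h_j\cosh(2jy)$. Hence $|h_j|\le h_0/\cosh(2jy)$. This gives $h=O(e^{2y})$ and $g=O(e^{4y})$ on $|\im z|\le y-1$. Letting $y\to\infty$ shows that the Fourier coefficients of $g$ vanish for $|j|\ge3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cos}}

Put $g(s,t)=\chi(d(b(s),c(t)))$. By Lemma \ref{lem:curve}, $|\ip{\Phi x}{\Gamma_c(z)}|\le\phi(2i\im z)$ for every $x$. Lemmas \ref{lem:entire} and \ref{lem:growth} therefore show that $g$ lies in $\mathcal E$ in each variable separately. Interpolation at finitely many nodes gives $g\in\mathcal E\otimes\mathcal E$. By continuation,
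\[
F(g(z,w))=\ip{\Gamma_b(z)}{\Gamma_c(w)}\qquad\text{on }\C^2 .
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:growth} applies to $z\mapsto g(z,a\pm z)$ for every real $a$. So these functions lie in $\mathcal E$ too. Moreover $g(s,0)=\chi(s)$ and $g(0,t)=\chi(t)$. Differentiating the last display and using \eqref{eq:var} gives, with $\alpha=\alpha(b,c)$,
\begin{equation}\label{eq:edge}
\partial_sg(0,t)=-\alpha\chi'(t),\qquad\partial_tg(s,0)=-\alpha\chi'(s).
\end{equation}

In the aperiodic case these boundary data give $g=s^2+t^2-2\alpha st+\beta s^2t^2$ for some $\beta$. Since $g(z,z)$ has degree at most two, $\beta=0$. This is \eqref{eq:flat}.

In the periodic case write $g=\sum_{|j|,|l|\le2}g_{jl}e^{2ijs+2ilt}$. Since $g(z,a\pm z)\in\mathcal E$ for all real $a$, we have $g_{jl}=0$ whenever $|j|+|l|\ge3$. Then $g(s,0)=\sin^2s$ forces $g_{\pm2,0}=0$, and likewise $g_{0,\pm2}=0$. So in each variable $1-g$ is a combination of $\cos^2$, $\cos\sin$ and $\sin^2$. The boundary values and \eqref{eq:edge} determine all nine coefficients except that of $\sin^2s\sin^2t$. This is \eqref{eq:law}. \qed

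\subsection{Proof of Proposition \ref{prop:jordan}}

\emph{Step 1: the product.} Let $b$ be a geodesic starting at $x$. By \eqref{eq:law} there are $u_b,n_b\in V$ with
\begin{equation}\label{eq:circle}
\widehat{b(s)}=\cos^2s\ \hat x+\cos s\sin s\ u_b+\sin^2s\ n_b .
\end{equation}
Comparing coefficients in \eqref{eq:law}, for geodesics $b,c$ starting at $x$,
\[
(\hat x,\hat x)=1,\qquad(u_b,u_c)=2\alpha(b,c),\qquad(n_b,n_c)=q(b,c),
\]
and the mixed pairings among $\hat x$, the $u$'s and the $n$'s vanish. Let $H_2(\R)$ be the symmetric $2\times2$ matrices with product $A\circ B=(AB+BA)/2$. Let $E_s$ be the projection onto $(\cos s,\sin s)$. Then \eqref{eq:circle} defines a linear map $j_b:H_2(\R)\to V$ with $j_b(E_s)=\widehat{b(s)}$. For $y=b(s)$, put
\begin{equation}\label{eq:prod}
x*y=j_b(E_0\circ E_s)=\cos^2s\ \hat x+\tfrac12\cos s\sin s\ u_b .
\end{equation}
For $z=c(t)$ we obtain
\[
(x*y,\hat z)=\cos^2s\cos^2t+\alpha(b,c)\cos s\sin s\cos t\sin t=(x*z,\hat y).
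\]
The right side does not involve $b$, so $x*y$ does not depend on the choice of $b$. Shifting or reversing $b$ changes $j_b$ only by an orthogonal change of basis in $\R^2$. Hence $b(s)*b(s')=j_b(E_s\circ E_{s'})$, and in particular $x*y=y*x$.

It follows that $(x*y,\hat z)$ is symmetric in $x,y,z$. It respects linear relations among the $\hat z$, and so by symmetry also among the $\hat x$ and among the $\hat y$. By nondegeneracy, $\hat x\hat y=x*y$ extends to a commutative product on $V$ whose operators $L_f$ are symmetric. Each $j_b$ is a homomorphism, so
\begin{equation}\label{eq:square}
u_b^2=\hat x+n_b .
\end{equation}

\emph{Step 2: eigenspaces.} Comparing \eqref{eq:circle} and \eqref{eq:prod} gives $\hat x^2=\hat x$, $\hat xu_b=u_b/2$ and $\hat xn_b=0$. Thus there is an orthogonal decomposition
\[
V=\R\hat x\oplus T_x\oplus N_x
\]
into the eigenspaces of $L_{\hat x}$ for the eigenvalues $1,\tfrac12,0$. Here $T_x$ is spanned by the $u_b$ and $N_x$ by the $n_b$. This proves \eqref{eq:U}. On $T_x$ the form is positive semidefinite and nondegenerate, hence positive definite.

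Apply \eqref{eq:U} at the point $b(s)$ and differentiate at $s=0$; all terms are trigonometric polynomials in $s$. With $u=u_b$, and then by linearity for all $u\in T_x$,
\[
2\hat x(uf)+2u(\hat xf)-uf=(u,f)\hat x+(\hat x,f)u .
\]
Taking $f\in N_x$ and $f\in T_x$ gives, for $u,w\in T_x$,
\begin{equation}\label{eq:fusion}
uN_x\subseteq T_x,\qquad uw\in\tfrac12(u,w)\hat x+N_x .
\end{equation}
For $n,n'\in N_x$ we have $(nn',\hat x)=(n,n'\hat x)=0$ and $(nn',u)=(n,n'u)=0$. So $N_xN_x\subseteq N_x$. Consequently the map
\[
S_xf=f-4\hat xf+4(\hat x,f)\hat x,
\]
which is $-1$ on $T_x$ and $+1$ on $\R\hat x\oplus N_x$, is an automorphism of $V$.

\emph{Step 3: derivations.} Differentiating the family of automorphisms $S_{b(s)}$ at $s=0$ shows that $\dot SS_x$ is a derivation, where
\[
\dot Sf=-4uf+4(u,f)\hat x+4(\hat x,f)u,\qquad u=u_b .
\]
By \eqref{eq:fusion}, $\dot SS_x$ sends $\hat x$, $w\in T_x$ and $n\in N_x$ to $2u$, $4uw-4(u,w)\hat x$ and $-4un$, respectively. The operator $-8[L_{\hat x},L_u]$ has the same values, so $[L_{\hat x},L_u]$ is a derivation. The operator $L_{n_b}$ preserves the three eigenspaces and so commutes with $L_{\hat x}$. By \eqref{eq:circle}, $[L_{\hat x},L_{\hat y}]$ is a derivation for all $x,y$. By bilinearity, so is $D=[L_f,L_g]$ for all $f,g\in V$.

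\emph{Step 4: the Jordan identity.} The relation $D(f^2)=2fD(f)$ reads
\[
f(gf^2)-gf^3=2f\{f(gf)-gf^2\}.
\]
Since $g$ is arbitrary, $3L_fL_{f^2}=L_{f^3}+2L_f^3$. The right side is symmetric. So $L_fL_{f^2}$ equals its adjoint $L_{f^2}L_f$. \qed

\subsection{Proof of Proposition \ref{prop:map}}

We use three standard results on real Jordan algebras; see \cite[Chs.~III--IV]{Jac} or \cite[Ch.~2]{HOS}. None assumes finite dimension. Write $U_w=2L_w^2-L_{w^2}$.
\begin{enumerate}
\item[(J1)] \emph{Peirce decomposition.} Orthogonal idempotents $e_0,\dots,e_r$, together with $e_\infty=1-\sum_ie_i$ in the unital hull, decompose the algebra into spaces $V_{ij}$. Here $L_{e_i}$ is $1$ on $V_{ii}$, $\tfrac12$ on $V_{ij}$ for $j\ne i$, and $0$ on the others. The sum of the $V_{ij}$ with $i,j\le r$ is a subalgebra with unit $\sum_ie_i$. For $w\in V_{ij}$, $i\neq j$, we have $w^2\in V_{ii}+V_{jj}$ and $U_wV_{ii}\subseteq V_{jj}$. Also $U_w^2=U_{w^2}$ for all $w$.
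\item[(J2)] \emph{Jacobson's coordinatization theorem.} Suppose that $1=e_0+\dots+e_r$ with $r\ge2$, and that for each $i\ge1$ some $w_i\in V_{0i}$ has $w_i^2=e_0+e_i$. Then the algebra is isomorphic to the Hermitian matrices $H_{r+1}(\mathbb D)$, with the $e_i$ as diagonal units. Here $\mathbb D$ is a unital alternative algebra with involution, and it is associative if $r\ge3$.
\item[(J3)] \emph{The Frobenius--Zorn theorem.} If such a $\mathbb D$ satisfies $a+\bar a\in\R$ and $a\bar a>0$ for all $a\ne0$, then it is $\R$, $\C$, $\HH$ or $\OO$.
\end{enumerate}

\emph{Step 1: a frame.} Fix $o\in\Omega$. Put $e_0=\hat o$, and $|w|^2=(w,w)/2$ on $T=T_o$. Let $w\in T$ with $|w|=1$. By \eqref{eq:fusion}, $e_0w^2=e_0$. Applying the Jordan identity for $w$ to $e_0$ gives $w^3=w$. Hence $e=w^2-e_0$ is an idempotent orthogonal to $e_0$, and $ew=w/2$.

Let $S\subseteq\Omega$ be a finite set. Choose finitely many geodesics $b$ from $o$, at least one, whose images cover $S$. We process their unit vectors $u_b$ one at a time. Suppose that $e_0,\dots,e_r$ have been constructed, so that $T=V_{01}\oplus\dots\oplus V_{0r}\oplus V_{0\infty}$. If the next $u_b$ has a nonzero component in $V_{0\infty}$, normalize it to a unit vector $w_{r+1}$ and put $e_{r+1}=w_{r+1}^2-e_0$. By (J1) this idempotent lies in $V_{\infty\infty}$, so it is orthogonal to the previous ones, and $w_{r+1}$ lies in the new space $V_{0,r+1}$. At the end $r\ge1$, and all the $u_b$ lie in the subalgebra $B=\bigoplus_{i,j\le r}V_{ij}$. By \eqref{eq:circle} and \eqref{eq:square}, $\hat x\in B$ for every $x\in S$.

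\emph{Step 2: coordinates for $S$.} Suppose that $r=1$. The map $U_{w_1}$ is an involution of $B$ that exchanges $V_{00}=\R e_0$ and $V_{11}$. So $V_{11}=\R e_1$. Each $n_b=u_b^2-e_0$ is a nonzero idempotent in $V_{11}$, and hence equals $e_1$. Thus $q(b,c)=q(b,b)=1$, and \eqref{eq:law} becomes
\[
\cos2d(b(s),c(t))=\cos2s\cos2t+\alpha(b,c)\sin2s\sin2t .
\]
Since $\alpha$ is positive semidefinite, $S$ maps into a sphere of radius $1/2$ with $\cos^2d$ preserved.

Suppose that $r\ge2$. By (J2), $B\cong H_{r+1}(\mathbb D)$. Since $V_{00}=\R e_0$, the symmetric elements of $\mathbb D$ are real. Let $w\in V_{01}$ be the matrix with off-diagonal entries $a$ and $\bar a$. The $e_0$-coefficient of $w^2$ is $a\bar a$, and by \eqref{eq:fusion} it is also $|w|^2$. So (J3) applies, and $\mathbb D$ is $\R$, $\C$ or $\HH$, or $\mathbb D=\OO$ and $r=2$. By \eqref{eq:U}, each $\hat x$ with $x\in S$ is a primitive idempotent of $B$, that is, an idempotent of trace one. Such an idempotent satisfies $U_{\hat x}\hat y=\tr(\hat x\circ\hat y)\hat x$. Comparison with \eqref{eq:U} gives $\tr(\hat x\circ\hat y)=\cos^2d(x,y)$. So $S$ maps into the third or fourth model space with $\cos^2d$ preserved.

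\emph{Step 3: from finite sets to $\Omega$.} One of the three types of target works for all finite sets. Otherwise the union of three counterexamples would contradict Step 2.

For spheres, this means that $\cos2d$ is positive definite on $\Omega$, and its feature map gives $\iota$. For the Cayley plane, use compactness of $(\OO P^2)^\Omega$. For projective spaces, consider the compact set of arrays $(G_{xy})\in\HH^{\Omega\times\Omega}$ with $|G_{xy}|=|\cos d(x,y)|$. Being Hermitian and positive semidefinite on a given finite set is a closed condition, and any finitely many of these conditions can be met. So some array meets all of them. It is the Gram array of unit vectors in a quaternionic Hilbert space, and these define $\iota$. The same argument works with $\R$ in place of $\HH$.

\emph{Step 4: long geodesics.} Let $a$ be a geodesic from $o$ to $x$, and let $b$ be another geodesic from $o$. For small $\epsilon>0$, \eqref{eq:var} shows that $d(b(s),a(\epsilon))$ has derivative $-\alpha(a,b)$ at $s=0$. The triangle inequality through $a(\epsilon)$ gives
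\begin{equation}\label{eq:upper}
d(x,b(s))\le d(x,o)-\alpha(a,b)s+o(s).
\end{equation}
Suppose that the geodesic from $x$ to $o$ continues beyond $o$ as a geodesic $a^+$, the union still being minimizing. Then $\alpha(a^+,b)=-\alpha(a,b)$ and $d(x,b(s))\ge d(x,o)+\epsilon-d(b(s),a^+(\epsilon))$. So in this situation equality holds in \eqref{eq:upper}.

If some distance exceeds $\pi/2$, choose such $x$ and $o$ with $d(x,o)=\pi/2$. By \eqref{eq:law}, $\cos^2d(x,b(s))=q(a,b)\sin^2s$. Equality in \eqref{eq:upper} then gives $q(a,b)=\alpha(a,b)^2$ for every $b$.

Use this $o$ in Step 1 and start with $w_1=u_a$, so that $e_1=n_a$. Let $v$ be the component of $u_b$ in $V_{01}$. Then
\[
|v|^2=(u_b,e_1u_b)=(u_b^2,e_1)=q(a,b)=\alpha(a,b)^2=\{\tfrac12(u_a,v)\}^2 .
\]
This is equality in the Cauchy--Schwarz inequality, so $v\in\R u_a$. The $u_b$ span $T$, and hence $\dim V_{01}=1$. Therefore $B\cong H_{r+1}(\R)$ for every finite set, including when $r=1$. Step 3 over $\R$ completes the proof. \qed

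\subsection{Proof of Theorem \ref{thm:main}}

Clearly (iii) implies (i). Assume (ii). On the model spaces, the kernels $e^{-d^2/2}$, $e^{\cos d}$ and $e^{\cos^2d}$ are entire, and each is a constant multiple of $\exp\{-\|\rho(x)-\rho(y)\|^2/2\}$. A Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space is positive definite and universal \cite[Theorem 2.2]{CS}. This gives (iii).

Assume (i). It suffices to prove the last two assertions of the theorem. In the aperiodic case, \eqref{eq:flat} shows that $c(t)\mapsto t\,\Gamma_c'(0)/\sigma$ is a well-defined isometric embedding into $\mathcal H$. Its image is convex because $\Omega$ is geodesic.

In the periodic case, let $\iota$ be the map of Proposition \ref{prop:map}. It preserves all distances up to $\pi/2$, so we are done if there is no larger distance. Otherwise $\iota$ takes values in a real projective Hilbert space and sends each geodesic to a unit speed path along a projective line. There are two cases.

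\emph{Case 1: some distance exceeds $\pi$.} Choose $x$, $o$ and $a$ as in Step 4 above, now with $d(x,o)=\pi$. By \eqref{eq:law}, $\cos^2d(x,b(s))=\cos^2s$. Equality in \eqref{eq:upper} gives $\alpha(a,b)^2=1$ for every $b$ starting at $o$. By \eqref{eq:law}, $\alpha(a,b)$ is the cosine of the angle between $\iota\circ a$ and $\iota\circ b$. So $\iota(\Omega)$ lies in one projective line. Every small ball of $\Omega$ is connected and embeds isometrically in this line, and hence is an interval. Thus $\Omega$ is a connected one-dimensional manifold, possibly with boundary, with a length metric. It is an interval or a circle.

\emph{Case 2: all distances are at most $\pi$.} Fix $x$ such that the open set $W=\{w:d(x,w)>\pi/2\}$ is not empty. Choose a unit vector $\tilde x$ on the line $\iota(x)$. For each $z\neq x$ choose a geodesic $c$ from $x$ to $z$. Lift $\iota\circ c$ to a great circle arc $\tilde c$ starting at $\tilde x$, and let $\tilde z$ be its endpoint. We claim that
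\begin{equation}\label{eq:lift}
\ip{\tilde w}{\tilde z}=\cos d(w,z)\qquad(w\in W,\ z\in\Omega).
\end{equation}

The continuous functions $f(t)=\ip{\tilde w}{\tilde c(t)}$ and $g(t)=\cos d(w,c(t))$ satisfy $|f|=|g|$ and $f(0)=g(0)<0$. Since $f$ is a combination of $\cos t$ and $\sin t$, and $c$ has length at most $\pi$, $f$ has at most one zero $t_0$, which is simple. If \eqref{eq:lift} fails, then $t_0$ is an interior point and $g=-|f|$. In that case
\[
d(w,c(t_0\pm h))=\pi/2+|f'(t_0)|\,h+o(h).
\]
Apply \eqref{eq:upper} to the two halves of $c$ starting at $c(t_0)$. Their values of $\alpha$ are opposite, so the sum of the two distances is at most $\pi+o(h)$. This contradiction proves \eqref{eq:lift}.

A geodesic from a point of $W$ to $z$ begins inside $W$ and is mapped into a projective line. Hence $\tilde z$ lies in the span of $\{\tilde w:w\in W\}$, and $\ip{\tilde w}{\tilde z}\ne0$ for some $w\in W$. The map $z\mapsto\tilde z$ is continuous up to sign, and \eqref{eq:lift} now shows that it is continuous. It therefore sends every geodesic to a unit speed great circle arc, of length at most $\pi$. So it is an isometric embedding into the unit sphere. \qed

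\subsection{Proofs of Theorem \ref{thm:rank} and the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
On a finite-dimensional model space the linear kernel has finite rank. Conversely, let $\phi(d)$ be admissible and of finite rank. Then there is $\Psi:\Omega\to\R^N$ with $\|\Psi x-\Psi y\|^2=2\phi(0)-2\phi(d(x,y))$.

For a geodesic $c:[0,L]\to\Omega$, the continuous curve $\gamma=\Psi\circ c$ is a screw line in the sense of \cite{NS}, and we recall why it is entire. Choose $t_0,\dots,t_m\in(0,L)$ such that the $\gamma(t_i)$ form an affine basis of the affine hull of $\gamma$. For small $|h|$ there is a unique isometry $R_h$ of this hull with $R_h\gamma(t_i)=\gamma(t_i+h)$. A point is determined by its distances to an affine basis, so $R_h\gamma(t)=\gamma(t+h)$ whenever both sides are defined. Thus $R_h$ is a continuous local one-parameter group. Hence $R_h=e^{hA}$ in the affine group, and $\gamma(t)=e^{tA}\gamma(0)$.

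It follows that $2\phi(0)-2\phi(t)$ agrees on $[0,L]$ with $\|e^{tA}\gamma(0)-\gamma(0)\|^2$, which extends to an even entire function. By the identity theorem this function is the same for all geodesics. Every positive distance is the length of a geodesic, so the kernel is entire. By Theorem \ref{thm:main}, we may regard $\Omega$ as a subset of a model space.

For geodesics $b,c$ starting at a fixed point, differentiation gives
\[
\ip{(\Psi\circ b)'(0)}{(\Psi\circ c)'(0)}=-\phi''(0)\cos\angle(b,c).
\]
Here $\phi''(0)\ne0$, since otherwise $\Psi$ would be constant. So the initial velocities of these geodesics span a space of dimension at most $N$. The geodesics therefore lie in a finite-dimensional model subspace, and they cover $\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:man}]
Euclidean spaces and compact rank one symmetric spaces are, up to scale, subspaces of model spaces. Conversely, apply Theorem \ref{thm:main} to the complete manifold, or to a small convex ball in the given open set. The embedding preserves geodesics and angles, so in normal coordinates it is a linear isometry. Its image is therefore a totally geodesic submanifold of a finite-dimensional model space. Such a submanifold is flat, or locally symmetric of positive curvature. If it is complete, it is a symmetric space. It is then a Euclidean space, a circle, or a symmetric space of positive curvature, and the last is compact of rank one.
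\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gram}]
By Theorem \ref{thm:main} there are distinct points $x_1,\dots,x_m$ and numbers $a_i$ with sum zero such that $\sum a_ia_j\phi(d(x_i,x_j))=-2\delta<0$. Take small disjoint balls $B_i$ around the $x_i$, and let $N_i$ be the number of observations in $B_i$. Almost surely $N_i/n\to P_X(B_i)>0$. Put $v_l=a_i/N_i$ if $X_l\in B_i$, and $v_l=0$ otherwise. Then $Qv=v$ and $\|v\|^2\le C/n$ for all large $n$, with $C$ deterministic. If the balls are small enough, continuity gives $v^\top G_Xv=v^\top K_Xv\le-\delta$. The claim follows with $c=\delta/C$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCR} Berg, C., Christensen, J.\,P.\,R. and Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer.
\bibitem{Bes} Besse, A.\,L. (1978). \emph{Manifolds All of Whose Geodesics Are Closed}. Springer.
\bibitem{BLX} Bhattacharjee, S., Li, B. and Xue, L. (2023). Nonlinear global Fr\'echet regression for random objects via weak conditional expectation. arXiv:2310.07817.
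\bibitem{BHV} Billera, L.\,J., Holmes, S.\,P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27, 733--767.
\bibitem{CS} Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. \emph{Adv. Neural Inf. Process. Syst.} 23.
\bibitem{DC} Da Costa, N., Mostajeran, C., Ortega, J.-P. and Said, S. (2023). Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270.
\bibitem{Des} Desmet, J. (2024). Solid lines in axial algebras of Jordan type $1/2$ and Jordan algebras. Preprint.
\bibitem{FH} Feragen, A. and Hauberg, S. (2016). Open problem: kernel methods on manifolds and metric spaces. \emph{Proc. COLT}.
\bibitem{FLH} Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: when curvature and linearity conflict. \emph{Proc. CVPR}.
\bibitem{Gan} Gangolli, R. (1967). Positive definite kernels on homogeneous spaces and certain stochastic processes related to L\'evy's Brownian motion of several parameters. \emph{Ann. Inst. H. Poincar\'e B} 3, 121--226.
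\bibitem{HRS} Hall, J.\,I., Rehren, F. and Shpectorov, S. (2015). Primitive axial algebras of Jordan type. \emph{J. Algebra} 437, 79--115.
\bibitem{HOS} Hanche-Olsen, H. and St{\o}rmer, E. (1984). \emph{Jordan Operator Algebras}. Pitman.
\bibitem{Jac} Jacobson, N. (1968). \emph{Structure and Representations of Jordan Algebras}. American Mathematical Society.
\bibitem{Jay} Jayasumana, S., Hartley, R., Salzmann, M., Li, H. and Harandi, M. (2015). Kernel methods on Riemannian manifolds with Gaussian RBF kernels. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 37, 2464--2477.
\bibitem{SLi} Li, S. (2023). Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.
\bibitem{ZLi} Li, Z. (2026). On the validity of geodesic Mat\'ern covariance functions on positive definite matrices. arXiv:2612.02198.
\bibitem{Lit} Little, J.\,A. (1976). Manifolds with planar geodesics. \emph{J. Differential Geom.} 11, 265--285.
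\bibitem{NS} von Neumann, J. and Schoenberg, I.\,J. (1941). Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.} 50, 226--251.
\bibitem{Osb} Osborn, J.\,M. (1965). Commutative algebras satisfying an identity of degree four. \emph{Proc. Amer. Math. Soc.} 16, 1114--1120.
\bibitem{PM} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.
\bibitem{Pol} P\'olya, G. (1926). On an integral function of an integral function. \emph{J. London Math. Soc.} 1, 12--15.
\bibitem{Sa77} Sakamoto, K. (1977). Planar geodesic immersions. \emph{T\^ohoku Math. J.} 29, 25--56.
\bibitem{Sa82} Sakamoto, K. (1982). Helical immersions into a unit sphere. \emph{Math. Ann.} 261, 63--80.
\bibitem{S38} Schoenberg, I.\,J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.
\bibitem{S42} Schoenberg, I.\,J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.
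\bibitem{Sz} Szab\'o, Z.\,I. (1990). The Lichnerowicz conjecture on harmonic manifolds. \emph{J. Differential Geom.} 31, 1--28.
\bibitem{Tak} Takatsu, A. (2011). Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.} 48, 1005--1026.
\bibitem{Tan} Tanguy, E. (2025). Explicit universal and approximate-universal kernels on compact metric spaces. arXiv:2506.03661.
\bibitem{Ven} Venet, N. (2016). On the existence of fractional Brownian fields indexed by manifolds with closed geodesics. arXiv:1612.05984.
\end{thebibliography}

\end{document}
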